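\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cost}{cost}

\title{Proportional Budget Allocations: Three Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three main positive results of Los, Christoff and Grossi on participatory budgeting with approval ballots, two of them in corrected form. That Phragm\'en's rule satisfies proportional justified representation is proved as stated, by listing a group's projects in order of purchase. The theorems that laminar proportionality implies priceability, and the core subject to unanimity-affordability, are false as printed. We derive both from one identity, assuming that the conclusion holds for each unanimous party on its own and, for the core, that unanimity-affordability is witnessed by distinct projects. Neither assumption can be dropped.
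\end{abstract}

\section{Introduction}

In participatory budgeting (PB), a community votes on which projects to fund from a limited budget. Proportionality axioms ask that each group of voters influence the outcome according to its size; see \citet{survey} for a survey. Most of these axioms come from multi-winner voting (MWV), where every project has unit cost.

\citet{LCG}, henceforth LCG, studied which rules satisfy these axioms under arbitrary costs, and which axioms imply which. They do not single out one main theorem, so we treat all three of their principal positive results:
\begin{itemize}
\item Phragm\'en satisfies proportional justified representation (PJR; their Proposition~3).
\item In laminar instances, laminar proportionality (LP) implies priceability (their Theorem~6).
\item In laminar instances, LP implies the core subject to unanimity-affordability, or u-afford (their Theorem~9).
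\end{itemize}

\paragraph{State of the art.}
In MWV, PJR is due to \citet{PJR}, and \citet{BFJL} proved that Phragm\'en satisfies it. \citet{PS} introduced LP and priceability, and derived PJR from the latter. For arbitrary costs, LCG prove PJR by a case analysis that compares mean payments with mean costs. The closest later proof is by \citet{BFLMP}, who obtain a stronger guarantee from a strengthening of priceability. \citet{MPS} study the rule under general constraints. From this line of work we take the standard observation that the supporters of an unbought project never hold more than its cost.

For the two laminar theorems with arbitrary costs, the only proofs we know are the two structural inductions of LCG. The work closest to our approach is that of \citet{BKP}. For unit costs, they split each winner's cost equally among its supporters in laminar profiles, and relate LP to equal voter budgets. We claim no novelty for these payments or for the unit-cost case. A voter's total under the equal split is the \emph{share} of \citet{LMR}. Excluding a blocking coalition by summing personal prices is the classical Lindahl argument \citep{Foley}, used in voting by \citet{FGM} and \citet{market}.

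\paragraph{Contribution.}
First, we prove the result on Phragm\'en exactly as stated (Theorem~\ref{thm:pjr}). Once a group's projects are listed in order of purchase, a single inequality covers all of its payments and its final balance.

Second, we replace both laminar inductions by one identity (Lemma~\ref{lem:identity}). Applied to the winning bundle it gives priceability (Theorem~\ref{thm:price}), and applied to a deviation it gives the core subject to u-afford (Theorem~\ref{thm:core}). These two results cannot be proved as printed, because LP lets a unanimous party choose any bundle that it can afford (Example~\ref{ex:false}). We assume exactly that the conclusion holds in these base cases (Remark~\ref{rem:sharp}). We also make explicit that u-afford needs distinct witnesses (Example~\ref{ex:distinct}). Our proofs use no result from the literature.

\section{Preliminaries}

\subsection{The PB Problem}

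There is a set $N$ of $n$ voters, a finite set $C$ of projects with positive, additive costs, and a budget $l$. Phragm\'en and LP are defined only for approval ballots, so a profile $P$ lists an approval set $A_i\subseteq C$ for each voter $i$. Her utility for $X\subseteq C$ is $u_i(X)=|X\cap A_i|$. We write $(P,l)$ for the instance, $C(P)=\bigcup_i A_i$, and $N(c)=\{i: c\in A_i\}$ for the \emph{supporters} of $c$. A profile is \emph{unanimous} if all ballots are equal. A \emph{bundle} is a set $W\subseteq C$ with $\cost(W)\le l$. Groups of voters are nonempty, and a group $S$ \emph{can afford} $T\subseteq C$ if $\cost(T)\le |S|\,l/n$.

\subsection{The Voting Rule}

\noindent\textbf{Phragm\'en.} Voters start without money and earn it continuously at unit rate. As soon as the supporters of an unbought project jointly hold its cost, they spend their balances to buy it. Ties are processed one purchase at a time, in any order. The rule halts when the next purchase would exceed the budget, or when every approved project has been bought.

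Balances rise only continuously, and time does not advance while a purchase is due. Hence, up to and including the halt,
\begin{equation}\label{eq:cap}
\text{the supporters of an unbought project $c$ jointly hold at most $\cost(c)$.}
\end{equation}

\subsection{Known Proportionality Axioms}

We state axioms for bundles. A rule satisfies an axiom if all its outputs do.

\begin{definition}[Core]
A group $S$ \emph{blocks} $W$ with $T\subseteq C$ if it can afford $T$ and $u_i(T)>u_i(W)$ for all $i\in S$. A bundle is in the \emph{core} if no group blocks it.
\end{definition}

\begin{definition}[Priceability]
A bundle $W$ is \emph{priceable} if, for some $b\ge l$, each voter can be given $b/n$ and assigned payments so that: (1) voters pay only for projects they approve; (2) no voter pays more than $b/n$ in total; (3) each $c\in W$ receives exactly $\cost(c)$, and other projects receive nothing; (4) the supporters of each $c\notin W$ are jointly left with at most $\cost(c)$.
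\end{definition}

LCG write the bound on $b$ as $b\ge1$, their default budget being $l=1$.

\section{Two Axioms for PB}

\subsection{Proportional Justified Representation}

\begin{definition}[PJR]
For $\alpha:C\to[0,1]$ and $T\subseteq C$, a group $S$ is \emph{$(\alpha,T)$-cohesive} if it can afford $T$ and $u_i(\{c\})\ge\alpha(c)$ for all $i\in S$ and $c\in T$. A bundle $W$ satisfies \emph{PJR} if every such group has
\[
\sum_{c\in W}\max_{i\in S}u_i(\{c\})\ \ge\ \sum_{c\in T}\alpha(c).
\]
\end{definition}

The left-hand side counts the projects of $W$ that someone in $S$ approves.

\subsection{Laminar Proportionality}

We state the recursions in Definitions 10 and 11 of LCG together, from the bottom up.

\begin{definition}[Laminar instances and LP]
\emph{Laminar instances} and their \emph{LP bundles} are generated by three operations.
\begin{itemize}
\item[(L1)] Take a unanimous instance $(P,l)$ with $\cost(C(P))\ge l$, and any bundle $W\subseteq C(P)$.
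\item[(L2)] Given a non-unanimous laminar instance and an LP bundle, add a new project $c$ to every ballot and to the bundle, and raise the budget by $\cost(c)$.
\item[(L3)] Given two laminar instances with disjoint voters, disjoint projects and equal budget per voter, join their profiles, add their budgets, and unite their LP bundles.
\end{itemize}
\end{definition}

Given an LP bundle $W$, fix a construction of it. Call the instances introduced by (L1) \emph{parties}. Party $B$ has voters $N_B$, projects $C_B$, budget $l_B$, and bundle $W_B=W\cap C_B$ with $\cost(W_B)\le l_B$. Let $U$ be the set of projects introduced by (L2). The parties partition the voters, and a project's supporters never change after its introduction. Thus $N(c)=N_B$ for $c\in C_B$, and
\[
W=U\cup\bigcup_B W_B,\qquad A_i\setminus U=C_B\quad\text{for } i\in N_B.
\]

\citet{PS} require a committee to fill all its seats. The PB definition has no counterpart of that requirement, and as a result Theorems 6 and 9 of LCG fail as printed.

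\begin{example}\label{ex:false}
(a) Two voters have disjoint ballots of two unit-cost projects each, and party budgets of $2$. The bundle $W=A_1$ is LP. Voter 1 must pay $2$, so $b/n\ge2$. Voter 2 then keeps at least $2$ while supporting an unselected project of cost $1$. So no value of $b$ makes $W$ priceable.

(b) One voter approves four projects of costs $2,2,1,1$, and $l=4$. The two expensive projects form an LP bundle that spends the whole budget. The voter blocks it with projects of costs $2,1,1$. Both sets contain a project of maximum cost, so both are u-affordable in the sense of LCG (see Section~\ref{sec:core}).
\end{example}

We therefore use the following conditions, the first for priceability and the second for the core.
\begin{itemize}
\item[(E)] For every party $B$ and every $c\in C_B\setminus W_B$, we have $l_B-\cost(W_B)\le\cost(c)$.
\item[(M)] For every party $B$, every subset of $C_B$ with more than $|W_B|$ projects costs more than $l_B$.
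\end{itemize}

\begin{remark}\label{rem:sharp}
These are the weakest repairs of (L1). In a unanimous instance, priceability implies (E), because the voters keep $b-\cost(W)\ge l-\cost(W)$. The core implies (M), because otherwise the whole electorate blocks. Thus any version of (L1) that validates the base cases of LCG must imply (E) and (M), respectively, and our theorems cover every such version.

Both conditions hold if each party buys its cheapest projects first for as long as it can. Also, $l-\cost(W)$ is the sum of the nonnegative terms $l_B-\cost(W_B)$. Hence (E) holds whenever no further project fits into the total budget, and both conditions hold in MWV when all seats are filled.
\end{remark}

\section{Proportionality Properties of Phragm\'en}

\begin{theorem}\label{thm:pjr}
With approval ballots, arbitrary costs and any tie-breaking, Phragm\'en satisfies PJR.
\end{theorem}

\begin{proof}
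Let $S$ be $(\alpha,T)$-cohesive, and let $r$ be the number of bought projects that someone in $S$ approves. After deleting the projects with $\alpha(c)=0$ from $T$, everyone in $S$ approves all of $T$. As $\alpha\le1$, it suffices to show $r\ge|T|$. Suppose $r<|T|$. Then part of $T$ stays unbought, so the rule halts, at time $\tau$ say, because of the budget. The voters have earned enough for all purchases including the refused one, so $n\tau>l$.

List $T$ as $t_1,t_2,\dots$ in order of purchase, with unbought projects last. Consider $r+1$ events: the $r$ purchases above, in order, and then the halt. Let $x_j$ be the money that $S$ holds going into the $j$th event. At that point at most $j-1$ projects of $T$ have been bought, so $t_j$ is unbought and $x_j\le\cost(t_j)$ by~\eqref{eq:cap}. Whatever $S$ earns is spent in those $r$ purchases or held at the halt. Therefore
\[
|S|\,\tau\ \le\ x_1+\dots+x_{r+1}\ \le\ \cost(T)\ \le\ |S|\,l/n,
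\]
contradicting $n\tau>l$.
\end{proof}

\begin{remark}
A proof through price systems first constructs such a system. It then bounds separately the group's payments inside $T$, its payments outside $T$, and its leftover, and combines the bounds by counting. The order of purchase makes this division unnecessary. The proof above never compares the costs of two projects, and never asks whether a purchase lies in $T$.
\end{remark}

\section{Relations Between Axioms}

Split the cost of every project equally among its supporters. The share of voter $i$ in $X\subseteq C$ is
\[
q_i(X)=\sum_{c\in X\cap A_i}\frac{\cost(c)}{|N(c)|}.
\]
Clearly $\sum_{i\in S}q_i(X)\le\cost(X)$ for every group $S$.

\begin{lemma}\label{lem:identity}
In a laminar instance, let $i\in N_B$ and $U\subseteq X\subseteq C$. Then
\[
\frac{l}{n}-q_i(X)=\frac{l_B-\cost(X\cap C_B)}{|N_B|}.
\]
\end{lemma}

\begin{proof}
Follow $i$ through the construction. The budget per voter starts at $l_B/|N_B|$, is unchanged by (L3), and rises by $\cost(c)/|N(c)|$ when (L2) adds $c$ to her ballot. So $l/n=q_i(U)+l_B/|N_B|$. Now subtract $q_i(X)=q_i(U)+\cost(X\cap C_B)/|N_B|$.
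\end{proof}

\subsection{Laminar Proportionality and Priceability}

\begin{theorem}\label{thm:price}
In a laminar instance, every LP bundle satisfying \textup{(E)} is priceable, with $b=l$.
\end{theorem}

\begin{proof}
Give each voter $l/n$, and split the cost of each project of the bundle $W$ equally among its supporters. Requirements (1) and (3) hold by construction. By Lemma~\ref{lem:identity} with $X=W$, each voter of party $B$ keeps $(l_B-\cost(W_B))/|N_B|\ge0$, which gives (2). An unselected project $c$ that has supporters lies in some $C_B$. Its supporters $N_B$ jointly keep $l_B-\cost(W_B)\le\cost(c)$, which gives (4).
\end{proof}

\begin{remark}
LCG rebuild a price system with $b=\cost(W)$ after each operation and recheck every requirement. We recover that value when $W$ spends the whole budget. In general it is too small, even under (M). Suppose one voter approves a project of cost $3$, another approves two other projects of cost $2$ each, and $l=6$. Selecting one project per voter costs $5$, but the first voter must pay $3>5/2$.
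\end{remark}

\subsection{Laminar Proportionality and the Core}\label{sec:core}

LCG call a set $T$ u-affordable if, for each unanimously approved $c$, some $t\in T$ costs at least as much as $c$. They ask informally that this hold inductively along the construction. Their proof imposes it on the deviation $T$. To undo (L2), it deletes the witness $t$ and applies the inductive hypothesis to $T\setminus\{t\}$. To undo (L3), it divides $T$ between the two instances. The witnesses are therefore distinct, and the witness for $c$ comes from an instance whose voters all approve $c$. We need only these consequences.

\begin{definition}[u-afford]\label{def:uafford}
A set $T\subseteq C$ is \emph{inductively u-affordable} if there are distinct \emph{witnesses} $t_c\in T$, one for each $c\in U$, with $\cost(t_c)\ge\cost(c)$ and $N(t_c)\subseteq N(c)$. A bundle is in the \emph{core subject to u-afford} if no group blocks it with such a set.
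\end{definition}

\begin{theorem}\label{thm:core}
In a laminar instance, every LP bundle satisfying \textup{(M)} is in the core subject to u-afford, in the sense of Definition~\ref{def:uafford}.
\end{theorem}

\begin{proof}
Suppose $S$ blocks the bundle $W$ with an inductively u-affordable $T$. Choose the witnesses so that $t_c=c$ as often as possible. Then each $c\in T\cap U$ is a witness, since otherwise we could reset $t_c=c$. So replacing every $t_c$ by $c$, simultaneously, creates no duplicates. It gives a set $X\supseteq U$ with $\cost(X)\le\cost(T)$ and $u_i(X)\ge u_i(T)$ for all $i$.

Let $i\in S$ belong to party $B$. She strictly prefers $X$ to $W$, and both contain $U$, so $|X\cap C_B|>|W_B|$. By (M), $\cost(X\cap C_B)>l_B$, and Lemma~\ref{lem:identity} gives $q_i(X)>l/n$. Hence
\[
\cost(T)\ \ge\ \cost(X)\ \ge\ \sum_{i\in S}q_i(X)\ >\ |S|\,l/n,
\]
so $S$ cannot afford $T$, a contradiction.
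\end{proof}

The theorem would be false if witnesses could be reused.

\begin{example}\label{ex:distinct}
Join two one-voter parties, each with budget $1$ and four unit-cost projects. Then add common projects $c_1,c_2,c_3$ of cost $8$ each, in this order, so that $l=26$. An LP bundle satisfying (M) gives each voter utility $4$. Let $T$ consist of $c_1$, the four projects of the first party, and one project of the second. In every instance of the construction, $T$ contains a project of maximum cost. Yet $\cost(T)=13$ and $u_1(T)=5$, so voter 1 blocks.
\end{example}

The identity also gives the unrestricted core in MWV, as in Corollary~1 of LCG.

\begin{corollary}
In a laminar instance with unit costs, every LP bundle $W$ with $|W|=l$ is in the core.
\end{corollary}

\begin{proof}
Every party spends its whole budget, so $q_i(W)=l/n$ by Lemma~\ref{lem:identity}. For $i\in N_B$, her share in each project of $A_i$ is positive and at most $1/|N_B|$, with equality for the projects outside $W$. So $u_i(T)>u_i(W)$ implies $q_i(T)>l/n$. Summing over a blocking group $S$ would give $\cost(T)>|S|\,l/n$.
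\end{proof}

\section{Conclusions and Future Work}

Phragm\'en satisfies PJR because a cohesive group's $j$th payment is at most the cost of its $j$th project in order of purchase. The two laminar theorems, under (E) and under (M) with distinct witnesses respectively, hold because each common project raises the budget per voter by exactly one supporter's share of its cost. Since (M) implies (E) and can be met in every laminar instance, it is a natural candidate for inclusion in the definition of LP. A next step would be to look for natural rules that satisfy the amended axiom.

\begin{thebibliography}{99}

\bibitem[Boehmer et~al.(2026)]{BKP}
N.~Boehmer, L.~Kreisel, and J.~Peters.
Explanation systems for approval-based multiwinner voting.
arXiv:2604.24307, 2026.

\bibitem[Brill et~al.(2017)]{BFJL}
M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner.
Phragm\'en's voting methods and justified representation.
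In \emph{AAAI}, 2017. Full version: arXiv:2102.12305.

\bibitem[Brill et~al.(2023)]{BFLMP}
M.~Brill, S.~Forster, M.~Lackner, J.~Maly, and J.~Peters.
Proportionality in approval-based participatory budgeting.
In \emph{AAAI}, 2023. arXiv:2302.03672.

\bibitem[Fain et~al.(2016)]{FGM}
B.~Fain, A.~Goel, and K.~Munagala.
The core of the participatory budgeting problem.
In \emph{WINE}, 2016.

\bibitem[Foley(1970)]{Foley}
D.~K. Foley.
Lindahl's solution and the core of an economy with public goods.
\emph{Econometrica}, 38(1):66--72, 1970.

\bibitem[Lackner et~al.(2021)]{LMR}
M.~Lackner, J.~Maly, and S.~Rey.
Fairness in long-term participatory budgeting.
In \emph{IJCAI}, 2021.

\bibitem[Los et~al.(2022)]{LCG}
M.~Los, Z.~Christoff, and D.~Grossi.
Proportional budget allocations: Towards a systematization.
In \emph{IJCAI}, pages 398--404, 2022. Numbering follows the full version, arXiv:2203.12324.

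\bibitem[Masa\v{r}\'ik et~al.(2023)]{MPS}
T.~Masa\v{r}\'ik, G.~Pierczy\'nski, and P.~Skowron.
A generalised theory of proportionality in collective decision making.
arXiv:2307.06077, 2023.

\bibitem[Peters and Skowron(2020)]{PS}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{EC}, 2020. arXiv:1911.11747.

\bibitem[Peters et~al.(2021)]{market}
D.~Peters, G.~Pierczy\'nski, N.~Shah, and P.~Skowron.
Market-based explanations of collective decisions.
In \emph{AAAI}, 2021.

\bibitem[Rey et~al.(2023)]{survey}
S.~Rey, F.~Schmidt, and J.~Maly.
The (computational) social choice take on indivisible participatory budgeting.
arXiv:2303.00621, 2023.

\bibitem[S\'anchez-Fern\'andez et~al.(2017)]{PJR}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A. Fisteus, P.~Basanta~Val, and P.~Skowron.
Proportional justified representation.
In \emph{AAAI}, 2017. arXiv:1611.09928.

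\end{thebibliography}
\end{document}
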